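# Rearranged stochastic heat equation with white noise: Non-existence, rate of divergence, and a reversible construction by Langevin dynamics on transportation maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The rearranged stochastic heat equation of Delarue and Hammersley is a strong Feller diffusion on the Wasserstein space over the real line. Its construction needs a coloured noise, and its authors asked whether white noise can be used instead. We answer this question by viewing the equation as an infinite dimensional Langevin dynamics on transportation maps, constrained to the cone of monotone maps. For the Laplacian the answer is no. If the noise covariance has infinite trace, the equation has no solution, even in a very weak sense. With white noise, the splitting scheme of step size $\eta$ diverges at the exact rate $\eta^{-1/4}$, while its fluctuations stay bounded. The answer becomes yes when the Laplacian is replaced by the regularizer of a Sobolev space of order $s>3/2$, and the exponent $3/2$ cannot be lowered. The scheme then converges almost surely to a diffusion that is reversible for an explicit Gibbs measure and has smoothing rate $t^{-1/2}$.

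## 1 Introduction

In finite dimension, Brownian noise smooths functions, restores uniqueness, and turns gradient descent into a sampler of a Gibbs measure. A noise with the same properties on a space of probability measures is much harder to find. The Wasserstein diffusion of von Renesse and Sturm [17] is reversible, but it is defined through a Dirichlet form and is difficult to analyze from a given starting point. The Dean–Kawasaki equation has only trivial solutions [12]. The diffusion of Marx [14] has a weak smoothing effect.

Delarue and Hammersley [7] gave an explicit construction. They identify a measure on $\mathbb R$ with its quantile function, run the stochastic heat equation for a short time, rearrange the result, and repeat. The limit, called the *rearranged stochastic heat equation*, maps bounded functions to Lipschitz functions with a time-integrable constant. It has since been combined with mean field gradient descent [8] and with an entropy term [9].

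The noise in [7, 8] is coloured: its $m$-th Fourier mode has size $m^{-\alpha}$ with $\alpha>1/2$. This worsens the smoothing rate to $t^{-(1+\alpha)/2}$, and it is one reason why the invariant law in [8] cannot be identified as a Gibbs measure. Whether the construction works with cylindrical white noise is stated as an open question in [7, Section 1.2]. A positive answer might be expected, because the heat equation reflected on *non-negative* functions is well posed with white noise [15]. To our knowledge, neither existence nor non-existence was known for any $\alpha\le1/2$.

Our starting point comes from the analysis of neural network training. Suzuki [19] lifted a mean field dynamics to a Langevin dynamics on transportation maps. He kept the noise cylindrical and put all the spatial smoothing into the regularizer of a reproducing kernel Hilbert space (RKHS). The invariant law is then a Gibbs measure with respect to a Gaussian process prior. In this formulation, rearrangement should condition the prior on being monotone. The relevant quantity is therefore the smoothness of the prior, which can be changed without colouring the noise.

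**Our contribution:** We settle the white noise question and show what must be changed to obtain a white noise model.

- **(non-existence)** The rearranged stochastic heat equation has no solution for any noise of infinite trace. This covers white noise and the critical exponent $\alpha=1/2$, so the restriction in [7] is sharp.
- **(divergence)** We determine the size of the scheme up to constants. It is $\eta^{-1/4}$ for white noise and $\sqrt{\log(1/\eta)}$ at the critical exponent. With white noise, the scheme also diverges for $(-\Delta)^s$ whenever $1/2<s\le3/2$.
- **(construction)** With white noise and a Sobolev RKHS of order $s>3/2$, the scheme converges, also in the presence of a non-convex loss. The limit is reversible for the Gibbs measure conditioned on monotonicity.

The construction identifies the limit of the scheme with a limit of the dynamics of [19]. For the negative results, the Gibbs formula suggests the statements, and the proofs use a singular integral estimate and a quantitative rearrangement inequality. Reversible processes for general log-concave measures on Hilbert spaces were constructed in [1], and a related fourth order reflected equation was solved in [6]. The new point in our positive result is that the rearrangement scheme converges to such a process.

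## 2 Problem setting and model: Rearranged dynamics of transportation maps

Let $\mathbb S=\mathbb R/\mathbb Z$ carry the Lebesgue measure $\rho_0$. Let $\mathcal H$ be the space of even functions in $L_2(\rho_0)$, with norm $\|\cdot\|$ and orthonormal basis $e_0=1$, $e_m(x)=\sqrt2\cos(2\pi mx)$. Let $\mathcal C\subset\mathcal H$ be the closed convex cone of functions that are non-increasing on $[0,1/2]$. The map $f\mapsto f\sharp\rho_0$ is an isometry from $\mathcal C$ onto the Wasserstein space $(\mathcal P_2(\mathbb R),\mathcal W_2)$.

The *rearrangement* $f^*$ of $f\in\mathcal H$ is the element of $\mathcal C$ with $f^*\sharp\rho_0=f\sharp\rho_0$. We use the following standard facts [7, Section 2]:
$$
\|f^*\|=\|f\|,\qquad \|f^*-g^*\|\le\|f-g\|,\qquad e^{t\Delta}\mathcal C\subset\mathcal C. \tag{1}
$$
The first two imply that $f^*-f$ lies in the dual cone
$$
\mathcal C^+:=\{r\in\mathcal H:\langle r,g\rangle\ge0\ \text{ for all }g\in\mathcal C\}.
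$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Introductory setting: the rearranged stochastic heat equation

Let $\xi_t=\sum_{m\ge0}\lambda_mB^{(m)}_te_m$, where the $B^{(m)}$ are independent Brownian motions and $0\le\lambda_m\le1$. White, or cylindrical, noise is the case $\lambda_m\equiv1$. The equation of [7] is
$$
\mathrm dX(t)=\Delta X(t)\,\mathrm dt+\mathrm d\xi_t+\mathrm dR_t,\qquad X(t)\in\mathcal C, \tag{2}
$$
where $R$ is a reflection term.

We call $X$ a *confined solution* of (2) on $[0,T]$ if it has continuous paths in $\mathcal C$ and, almost surely, for every smooth $g\in\mathcal C$,
$$
t\mapsto\langle X(t),g\rangle-\int_0^t\langle X(r),\Delta g\rangle\,\mathrm dr-\langle\xi_t,g\rangle\quad\text{is non-decreasing.}
$$
Every solution in the sense of Delarue and Hammersley is a confined solution; see items 1–3 of [8, Definition 1.6]. We have dropped their adaptedness, moment and orthogonality conditions.

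**General formulation.** Let $A$ be a non-negative self-adjoint operator on $\mathcal H$, let $\mathcal L:\mathcal H\to\mathbb R$ be a loss, and let $\beta>0$. Following [19], consider
$$
\mathrm dX_t=-\big(AX_t+\nabla\mathcal L(X_t)\big)\mathrm dt+\sqrt{2/\beta}\,\mathrm d\xi_t. \tag{3}
$$
The *rearranged scheme* $X^\eta$ starts from a deterministic $X_0\in\mathcal C$, follows (3) on each interval $[k\eta,(k+1)\eta)$, and is replaced by its rearrangement at the end of the interval. We write $X_k=X^\eta_{k\eta}$. For $\mathcal L=0$ and $\beta=2$,
$$
X_k=\big(e^{-\eta A}X_{k-1}+G_k\big)^*,\qquad G_k=\int_{(k-1)\eta}^{k\eta}e^{-(k\eta-r)A}\,\mathrm d\xi_r. \tag{4}
$$
With $A=-\Delta$, this is the scheme of [7].

**Remark 1.** With white noise and $A^{-1}$ of trace class, the invariant law of (3) is proportional to $e^{-\beta\mathcal L}\nu_\beta$, where $\nu_\beta=N(0,(\beta A)^{-1})$. One therefore expects the rearranged dynamics to preserve $\mathbf 1_{\mathcal C}e^{-\beta\mathcal L}\nu_\beta$. For the Laplacian, the prior is locally Brownian. A Brownian path conditioned to be monotone on a grid of mesh $\sqrt\eta$ has height of order $\eta^{-1/4}$. In contrast, a prior with $C^1$ paths can give positive mass to $\mathcal C$. This heuristic predicts the results of the next two sections.

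## 3 Non-existence and divergence analysis

In this section $\mathcal L=0$ and $\beta=2$. Other values of $\beta$ follow by scaling.

**Non-existence of solutions.** The first result does not depend on any approximation scheme.

**Theorem 1.** *If $\sum_m\lambda_m^2=\infty$, then (2) has no confined solution on $[0,T]$, for any $T>0$ and any initial condition. In particular, there is none for white noise, or for $\lambda_m=m^{-\alpha}$ $(m\ge1)$ with $0\le\alpha\le1/2$.*

The proof is given in Appendix A. Its idea is that the slope of $X$ and the spatial primitive of $\mathrm dR$ both have a sign, so both are locally finite measures. The slope of the unconstrained solution is recovered from them by a singular integral of weak type $(1,1)$. It must therefore be a function, which forces the trace to be finite.

**Rate of divergence.** Define the truncated trace
$$
\Sigma_\eta:=\sum_{1\le m\le\eta^{-1/2}}\lambda_m^2.
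$$

**Theorem 2.** *Let $A=-\Delta$ and $t_0\in(0,1]$. There are $c,C>0$, depending only on $t_0$, such that for $\eta\le t_0/4$ and $k\eta\ge t_0$,*
$$
\mathrm E\langle X_k,e_1\rangle\ge c\sqrt{\Sigma_\eta}-C.
$$
*Moreover, $\mathrm E\|X_k\|^2\le\|X_0\|^2+k\eta\sum_m\lambda_m^2$. If $(\lambda_m)_{m\ge1}$ is non-increasing, then also*
$$
\mathrm E\|X_k\|^2\le\|X_0\|^2+k\eta\,(1+2\Sigma_\eta).
$$

The proof is also in Appendix A. The next bound shows that the diverging part of $X_k$ is deterministic.

**Proposition 1.** *Suppose that $Ae_m=a_me_m$, with $a_m\ge0$ and $\sum_{m\ge1}a_m^{-1}<\infty$. Then*
$$
\mathrm E\|X_k-\mathrm EX_k\|^2\le\sum_{m\ge0}\int_0^{k\eta}e^{-2a_mr}\,\mathrm dr.
$$
*For $A=-\Delta$, the right hand side is at most $k\eta+1/48$.*

The proof is given in Appendix B.

Fix $t>0$, put $k=\lceil t/\eta\rceil$, and let $\eta\to0$. The two results show that $X_k$ is bounded in probability if and only if the trace is finite. For $\lambda_m=m^{-\alpha}$, with probability tending to one,
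$$
\|X_k\|\asymp\eta^{-(1-2\alpha)/4}\quad(0\le\alpha<1/2),\qquad\|X_k\|\asymp\sqrt{\log(1/\eta)}\quad(\alpha=1/2).
$$
The norm $\|X_k\|_{L_1}\ge\langle X_k,e_1\rangle/\sqrt2$ has the same order. By the Paley–Zygmund inequality, a fixed fraction of the mass of $X_k\sharp\rho_0$ escapes to infinity. Thus the scheme is not tight even for the weak topology on probability measures.

**Other powers of the Laplacian.** A moderately stronger regularizer does not prevent divergence.

**Theorem 3.** *Let the noise be white. Let $Ae_m=a_me_m$, where $a_0\ge0$ and $b^{-1}m^{2s}\le a_m\le b\,m^{2s}$ for $m\ge1$, with $1/2<s\le3/2$. For $t_0\in(0,1]$ there are $c,\eta_0>0$, depending only on $s,b,t_0$, such that for $\eta\le\eta_0$ and $k\eta\ge t_0$,*
$$
\mathrm E\langle X_k,e_1\rangle\ge
\begin{cases}
c\,\eta^{-1/(4s)}&(1/2<s\le1),\\
c\,\eta^{-(3-2s)/(4s)}\sqrt{\log(1/\eta)}&(1<s\le3/2).
\end{cases}
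$$

The proof is given in Appendix C. It is elementary, and for $s=1$ it gives a second proof of the lower bound $\eta^{-1/4}$. By Proposition 1, the divergence also holds in probability.

**Remark 2.** A linear counterterm cannot produce a random limit. Take white noise and $A=\kappa_\eta-\Delta$ with $\kappa_\eta\ge0$. If $\kappa_\eta$ is bounded along a subsequence, the scheme diverges along it by Theorem 3. If $\kappa_\eta\to\infty$, its variance tends to zero by Proposition 1.

## 4 Convergence analysis with white noise

We now keep the noise white and make the prior smoother. Suppose that $A$ has a trace class inverse. Let $\mathcal H_K=D(A^{1/2})$ be the RKHS of the prior, with inner product $\langle f,g\rangle_K=\langle A^{1/2}f,A^{1/2}g\rangle$. Put
$$
Z_t=\sqrt{2/\beta}\int_0^te^{-(t-r)A}\,\mathrm d\xi_r.
$$

**Assumption 1.**

(i) (Path regularity) There is a separable Banach space $\mathcal B$, continuously embedded in $\mathcal H$, such that $\nu_\beta(\mathcal B)=1$ and $Z$ has continuous paths in $\mathcal B$.

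(ii) (Interior point) There is $\phi\in\mathcal H_K$ such that $\phi+f\in\mathcal C$ whenever $\|f\|_{\mathcal B}\le1$.

(iii) (Density) $\mathcal C\cap\mathcal H_K$ is dense in $\mathcal C$.

The cone has empty interior in $\mathcal H$. The assumption only asks for an interior point in a stronger norm that the prior can support. By the Cameron–Martin formula,
$$
\nu_\beta(\mathcal C)\ge e^{-\beta\|\phi\|_K^2/2}\,\nu_\beta(\|f\|_{\mathcal B}\le1)>0.
$$
This is the prior mass estimate behind the concentration function used in [19].

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

*(a) $\mathcal H_K$ is the Sobolev space $H^s(0,1/2)$, extended evenly, with any equivalent Hilbert norm, and $s>3/2$.*

*(b) $A=(1-\Delta)^s$ with $s>5/2$.*

**Theorem 4.** *Let the noise be white and let Assumption 1 hold. Suppose that $\mathcal L$ is bounded below and that $\nabla\mathcal L$ is $L$-Lipschitz.*

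*(i) For every $X_0\in\mathcal C$, almost surely, $X^\eta$ converges in $\mathcal H$ as $\eta\to0$, uniformly on bounded time intervals. The limit is a continuous Markov process in $\mathcal C$.*

*(ii) Its semigroup $(P_t)$ is reversible for the probability measure $\pi_\infty$ given by*
$$
\frac{\mathrm d\pi_\infty}{\mathrm d\nu_\beta}(f)\propto\mathbf 1_{\mathcal C}(f)\,e^{-\beta\mathcal L(f)}.
$$

*(iii) For every bounded measurable $F$, all $f,g\in\mathcal C$ and all $t>0$,*
$$
|P_tF(f)-P_tF(g)|\le(1+Lt)\sqrt{\frac{\beta}{2t}}\;\|F\|_\infty\,\mathcal W_2(f\sharp\rho_0,g\sharp\rho_0).
$$

The proofs are given in Appendix D. The loss need not be convex, and the rate in (iii) is that of finite dimensional Brownian motion. For $1/2<s<3/2$, the operator $(1-\Delta)^s$ on $\mathcal H$ has RKHS $H^s(0,1/2)$, and its scheme diverges by Theorem 3. Hence the exponent in Lemma 1(a) cannot be lowered.

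## 5 Conclusion

The rearranged stochastic heat equation cannot be driven by white noise, or by any diagonal noise of infinite trace. The rearrangement construction does admit white noise once the Gaussian prior has Sobolev order above $3/2$, and it then has a Gibbs invariant law.

Two questions are left open. We have not identified the limit of the profile $\eta^{1/4}\mathrm EX_k$. We have also not treated the periodic operators $(1-\Delta)^s$ for $3/2<s\le5/2$. They differ from the operators of Lemma 1(a) by forcing a zero slope at $0$ and $1/2$.

## Broader impact

This work is theoretical. For numerical use, it shows that simulations of the rearranged heat equation with white noise have no limit as the step size decreases, and it identifies regularizers for which they do.

## References

[1] L. Ambrosio, G. Savaré, and L. Zambotti. Existence and stability for Fokker–Planck equations with log-concave reference measure. *Probab. Theory Related Fields*, 145, 2009.

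[2] M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

[3] H. Brezis. Problèmes unilatéraux. *J. Math. Pures Appl.*, 51, 1972.

[4] E. Cépa. Problème de Skorohod multivoque. *Ann. Probab.*, 26, 1998.

[5] G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. Cambridge University Press, 2nd edition, 2014.

[6] A. Debussche and L. Zambotti. Conservative stochastic Cahn–Hilliard equation with reflection. *Ann. Probab.*, 35, 2007.

[7] F. Delarue and W. R. P. Hammersley. Rearranged stochastic heat equation. arXiv:2210.01239.

[8] F. Delarue and W. R. P. Hammersley. Rearranged stochastic heat equation: Ergodicity and related gradient descent on $\mathcal P(\mathbb R)$. arXiv:2403.16140.

[9] F. Delarue and R. Likibi Pellat. Rearranged stochastic heat equations with an entropy gradient structure. arXiv:2607.13849.

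[10] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[11] B. F. Jones. A class of singular integrals. *Amer. J. Math.*, 86, 1964.

[12] V. Konarovskyi, T. Lehmann, and M.-K. von Renesse. Dean–Kawasaki dynamics: ill-posedness vs. triviality. *Electron. Commun. Probab.*, 24, 2019.

[13] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.

[14] V. Marx. Infinite-dimensional regularization of McKean–Vlasov equation with a Wasserstein diffusion. arXiv:2002.10157.

[15] D. Nualart and É. Pardoux. White noise driven quasilinear SPDEs with reflection. *Probab. Theory Related Fields*, 93, 1992.

[16] A. Răşcanu. Deterministic and stochastic differential equations in Hilbert spaces involving multivalued maximal monotone operators. *Panamer. Math. J.*, 6, 1996.

[17] M.-K. von Renesse and K.-T. Sturm. Entropic measure and Wasserstein diffusion. *Ann. Probab.*, 37, 2009.

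[18] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[19] T. Suzuki. Generalization bound of globally optimal non-convex neural network training: Transportation map estimation by infinite dimensional Langevin dynamics. In *Advances in Neural Information Processing Systems*, 2020.

# Appendix

Throughout, $I=[1/8,3/8]$ and $\omega(x)=|\sin2\pi x|$. Direct integration gives
$$
\frac1{|I|}\int_I\sin^2(2\pi mx)\,\mathrm dx\ge\frac12-\frac1{\pi m}\ge\frac16\qquad(m\ge1). \tag{5}
$$
When $Ae_m=a_me_m$, the coordinates of $G_k$ are independent centered Gaussians with variances $q_m=\lambda_m^2\int_0^\eta e^{-2a_mr}\mathrm dr$.

## A Proof of Theorems 1 and 2

Here $A=-\Delta$ and $a_m=4\pi^2m^2$. The process $Z_t=\int_0^te^{(t-r)\Delta}\mathrm d\xi_r$ is continuous in $\mathcal H$ and solves the linear equation weakly [5]. The variable $\zeta:=\sup_{t\le1}|\langle Z_t,e_1\rangle|$ has expectation bounded by a universal constant.

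### A.1 A weak type inequality

For a function $F$ on $[0,T]\times I$ with $T\le1$, put $\|F\|_w=\sup_{a>0}a\,|\{|F|>a\}|$. Then $\|F\|_w\le\|F\|_{L_1}$ and $\|F_1+F_2\|_w\le2\|F_1\|_w+2\|F_2\|_w$.

**Lemma 2.** *Let $t_1,\dots,t_n\in[0,T]$, and let $\ell_1,\dots,\ell_n$ be odd continuous functions on $\mathbb S$. Then, with a universal constant $C$,*
$$
\Big\|\sum_{j:\,t_j<t}\Delta e^{(t-t_j)\Delta}\ell_j(x)\Big\|_w\le C\sum_j\int_{\mathbb S}|\ell_j|\,\omega.
$$

*Proof.* Let $g_t$ and $p_t$ be the heat kernels on $\mathbb R$ and $\mathbb S$. For odd $\ell$,
$$
\Delta e^{t\Delta}\ell(x)=\int_0^{1/2}\big[p_t''(x-y)-p_t''(x+y)\big]\ell(y)\,\mathrm dy.
$$
Let $J=[1/16,7/16]$. We claim that for $x\in I$, $y\in[0,1/2]$ and $0<t\le1$,
$$
\big|p_t''(x-y)-p_t''(x+y)-g_t''(x-y)\mathbf 1_J(y)\big|\le C\omega(y).
$$
For $y\in J$, the only singular term of the periodization has been removed, and $\omega(y)\ge c$. For $y\notin J$, both $x\pm y$ are at distance at least $1/16$ from $\mathbb Z$, where $p_t'''$ is bounded uniformly in $t$. The difference vanishes at $y=0$ and $y=1/2$, so the claim follows from the mean value theorem.

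It remains to bound $\sum_{t_j<t}g''_{t-t_j}*(\ell_j\mathbf 1_J)$. We use the parabolic Calderón–Zygmund theorem ([11]; see also [18, Chapter I, Section 5]). It states that the operator $\mathcal T=\partial_x^2(\partial_t-\partial_x^2)^{-1}$ satisfies
$$
|\{|\mathcal Tf|>a\}|\le C\|f\|_{L_1}/a\qquad\big(f\in L_1\cap L_2(\mathbb R^2),\ a>0\big).
$$
Off the support of $f$, this operator is convolution with $g_t''(x)\mathbf 1_{t>0}$. Apply the inequality to
$$
f_\epsilon(t,x)=\sum_j\epsilon^{-1}\mathbf 1_{[t_j-\epsilon,t_j]}(t)\,\ell_j(x)\mathbf 1_J(x).
$$
As $\epsilon\to0$, $\mathcal Tf_\epsilon$ converges almost everywhere to the remaining sum. Fatou's lemma and the bound $\omega\ge c$ on $J$ finish the proof. ∎

### A.2 A lower bound for every confining force

**Lemma 3.** *Let $t_0\in(0,1]$, $\eta\le t_0/4$ and $n=\lfloor t_0/\eta\rfloor$. There is a random variable $Q_\eta\in[0,1]$, depending only on the noise, with $\mathrm EQ_\eta\ge c$ and the following pathwise property. If $X_0,\dots,X_n\in\mathcal C$ and $r_1,\dots,r_n\in\mathcal C^+$ satisfy*
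$$
X_k=e^{\eta\Delta}X_{k-1}+G_k+r_k, \tag{6}
$$
*then*
$$
\sqrt{\Sigma_\eta}\,Q_\eta\le C\big(\langle X_n,e_1\rangle+\zeta\big).
$$
*The constants depend only on $t_0$.*

*Proof.* Put $M=\langle X_n,e_1\rangle+\zeta$. Every $f\in\mathcal C$ has $\langle f,e_1\rangle\ge0$, so $M\ge0$. We may assume that $\Sigma_\eta>0$.

**Step 1: The first mode controls the slope and the force.** Iterating (6) gives
$$
\langle X_k-Z_{k\eta},e_1\rangle=e^{-a_1k\eta}\langle X_0,e_1\rangle+\sum_{j=1}^ke^{-a_1(k-j)\eta}\langle r_j,e_1\rangle.
$$
All terms on the right are non-negative, because $X_0,e_1\in\mathcal C$. Since $n\eta\le1$,
$$
\max_{k\le n}\langle X_k,e_1\rangle+\sum_{j=1}^n\langle r_j,e_1\rangle\le CM. \tag{7}
$$

Let $\ell_j(x)=\int_0^xr_j$. The functions $\pm1$ and $\mathbf 1_{[-x,x]}$ lie in $\mathcal C$. Testing $r_j$ against them shows that the odd function $\ell_j$ is periodic and is non-negative on $[0,1/2]$. Integration by parts now gives
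$$
\langle r_j,e_1\rangle=2\sqrt2\pi\int|\ell_j|\,\omega,\qquad\langle f,e_1\rangle=\frac{\sqrt2}{2\pi}\int|f'|\,\omega\quad\text{for smooth }f\in\mathcal C. \tag{8}
$$

**Step 2: Upper bound for the free slope.** For $t\in(k\eta,(k+1)\eta)$ with $k<n$, define the Gaussian field
$$
N(t,x)=\sum_{j=1}^k\partial_xe^{(t-j\eta)\Delta}G_j(x).
$$
By (6) and $r_j=\ell_j'$,
$$
N(t,\cdot)=\partial_xe^{(t-k\eta)\Delta}X_k-\partial_xe^{t\Delta}X_0-\sum_{j=1}^k\Delta e^{(t-j\eta)\Delta}\ell_j.
$$
By (1), the first two terms are slopes of smooth elements of $\mathcal C$. Their norms in $L_1([0,n\eta]\times I)$ are at most $CM$, by (7) and (8). Lemma 2, again with (7) and (8), bounds the last term. Hence
$$
\|N\|_w\le CM. \tag{9}
$$

**Step 3: Lower bound for the free slope.** Summing a geometric series gives
$$
\mathrm{Var}\,N(t,x)=\sum_{m\ge1}\lambda_m^2\sin^2(2\pi mx)\,e^{-2a_m(t-k\eta)}\big(1-e^{-2a_mk\eta}\big).
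$$
Take $t\in[t_0/2,3t_0/4]\subset[0,n\eta]$. Then $k\eta\ge t_0/4$, and $a_m(t-k\eta)\le4\pi^2$ for $m\le\eta^{-1/2}$. Thus
$$
\mathrm{Var}\,N(t,x)\ge cV(x),\qquad V(x):=\sum_{1\le m\le\eta^{-1/2}}\lambda_m^2\sin^2(2\pi mx).
$$
We have $V\le\Sigma_\eta$, and by (5) the mean of $V$ over $I$ is at least $\Sigma_\eta/6$. So $V\ge\Sigma_\eta/12$ on at least one twelfth of $I$. It follows that, for some $c_1>0$, $\mathrm{Var}\,N\ge c_1^2\Sigma_\eta$ on a set of measure at least $t_0/192$.

Let $Q_\eta$ be the measure of the set of $(t,x)\in[0,n\eta]\times I$ where $|N|>c_1\sqrt{\Sigma_\eta}$. A centered Gaussian exceeds its standard deviation in absolute value with probability more than $0.3$. Hence $\mathrm EQ_\eta\ge c$. Finally, (9) gives $c_1\sqrt{\Sigma_\eta}\,Q_\eta\le CM$. ∎

### A.3 Proof of Theorem 1

Suppose that $X$ is a confined solution, and put $v_t=X(t)-Z_t$. Then $v$ is continuous in $\mathcal H$. For every smooth $g\in\mathcal C$, the function
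$$
R_t(g)=\langle v_t,g\rangle-\int_0^t\langle v_r,\Delta g\rangle\,\mathrm dr
$$
is non-decreasing.

Fix $0\le a<b\le T$ and a smooth $g\in\mathcal C$. Put $g_t=e^{(b-t)\Delta}g\in\mathcal C$. For $a\le t<t'\le b$,
$$
\langle v_{t'},g_{t'}\rangle-\langle v_t,g_t\rangle=R_{t'}(g_t)-R_t(g_t)+\int_t^{t'}\big(\langle v_r,\Delta g_t\rangle-\langle v_{t'},\Delta g_r\rangle\big)\mathrm dr.
$$
The increment of $R$ is non-negative, and the integral is $o(t'-t)$ uniformly. Summing over finer and finer partitions gives $\langle v_b-e^{(b-a)\Delta}v_a,g\rangle\ge0$. Smooth elements are dense in $\mathcal C$ by (1), so $v_b-e^{(b-a)\Delta}v_a\in\mathcal C^+$.

Therefore the samples $X(k\eta)$ satisfy (6) for every $\eta$. Lemma 3 with $t_0=\min(T,1)$ gives
$$
\sqrt{\Sigma_\eta}\,Q_\eta\le C\Big(\sup_{t\le T}\|X(t)\|+\zeta\Big)<\infty\quad\text{a.s.}
$$
Since $\Sigma_\eta\to\infty$, we get $Q_\eta\to0$ almost surely along any sequence $\eta\to0$. By bounded convergence, this contradicts $\mathrm EQ_\eta\ge c$. ∎

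### A.4 Proof of Theorem 2

The scheme (4) satisfies (6), because $f^*-f\in\mathcal C^+$. For the lower bound, apply Lemma 3 to $X_{k-n},\dots,X_k$, with the noise shifted in time, and take expectations.

Rearrangement preserves the norm, so $\mathrm E\|X_k\|^2\le\mathrm E\|X_{k-1}\|^2+\sum_mq_m$. The bound $q_m\le\eta\lambda_m^2$ gives the first upper bound. If $(\lambda_m)_{m\ge1}$ is non-increasing and $m_0=\lfloor\eta^{-1/2}\rfloor$, then
$$
\sum_{m>m_0}q_m\le\sum_{m>m_0}\frac{\lambda_{m_0}^2}{8\pi^2m^2}\le\frac{\Sigma_\eta}{8\pi^2m_0^2}\le\eta\Sigma_\eta.
$$
This gives the second. ∎

## B Proof of Proposition 1

Project the initial condition and the noise onto the first $d$ modes. Replace rearrangement by its projection onto these modes, mollified with a kernel supported in the ball of radius $1/d$. This gives a smooth $1$-Lipschitz map on $\mathbb R^d$. By induction on $k$ and dominated convergence, the resulting iterates converge to $X_k$ in mean square as $d\to\infty$. It is therefore enough to treat the finite dimensional scheme.

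Write $G_j=\Theta^{1/2}\mathrm{diag}(\lambda_m)\gamma_j$, where $\Theta=\int_0^\eta e^{-2rA}\mathrm dr$ and the $\gamma_j$ are independent standard Gaussian vectors. The Jacobian of $X_k$ with respect to $\gamma_j$ is a product of $k-j$ factors $e^{-\eta A}$, one factor $\Theta^{1/2}$, and matrices of norm at most one.

Horn's inequality for decreasingly ordered singular values [10, Section 3.3] gives
$$
\|M_1\cdots M_p\|_{\mathrm{HS}}^2\le\sum_i\prod_ls_i(M_l)^2.
$$
The eigenvalues of $e^{-\eta A}$ and of $\Theta$ are both decreasing functions of $a_m$, so they are ordered in the same way. Hence
$$
\|\partial X_k/\partial\gamma_j\|_{\mathrm{HS}}^2\le\sum_me^{-2a_m(k-j)\eta}\int_0^\eta e^{-2a_mr}\mathrm dr.
$$
Apply the Gaussian Poincaré inequality to each coordinate of $X_k$, and sum over the coordinates and over $j$. The last assertion follows from $\sum_{m\ge1}(8\pi^2m^2)^{-1}=1/48$. ∎

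## C Proof of Theorem 3

For $0<\delta\le1/4$, put $d_\delta f(x)=f(x-\delta)-f(x+\delta)$. Then
$$
d_\delta e_m(x)=2\sqrt2\sin(2\pi m\delta)\sin(2\pi mx).
$$
In particular, $d_\delta e_1\ge0$ on $[0,1/2]$ and $d_\delta e_1\ge8\delta$ on $I$.

**Lemma 4.** *For $f\in\mathcal H$,*
$$
\langle f^*-f,e_1\rangle\ge\int_0^{1/2}(-d_\delta f)_+\,d_\delta e_1\,\mathrm dx.
$$

*Proof.* Let $p(x)=\frac12\mathbf 1\{d_\delta f(x)\,d_\delta e_1(x)<0\}$, and let $U$ be uniform on $\mathbb S$. Given $U$, set $U'=U\pm2\delta$ with probabilities $p(U\pm\delta)$, and $U'=U$ otherwise. The law of $(U,U')$ is symmetric, so $U'$ is uniform. Among all couplings of two laws on $\mathbb R$, the monotone coupling maximizes the expected product. Hence
$$
\langle f^*,e_1\rangle\ge\mathrm E[f(U')e_1(U)]=\langle f,e_1\rangle-\int_{\mathbb S}p\,d_\delta f\,d_\delta e_1.
$$
The integrand is even, which gives the claim. ∎

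**Step 1: The gain in one step.** Let $\mu_k=\mathrm E\langle X_k,e_1\rangle\ge0$ and $u=e^{-\eta A}X_k$. The variable $d_\delta G_{k+1}(x)$ is independent of $u$. It is centered Gaussian with variance
$$
\sigma(x)^2=8\sum_{m\ge1}q_m\sin^2(2\pi m\delta)\sin^2(2\pi mx).
$$
For a standard Gaussian $\gamma$, put $\Psi(a,\sigma)=\mathrm E(\sigma\gamma-a)_+$. This function is jointly convex and positively homogeneous. It is non-increasing in $a$ and non-decreasing in $\sigma\ge0$. Lemma 4 and Jensen's inequality give
$$
\mu_{k+1}-e^{-a_1\eta}\mu_k\ge\mathrm E\int_0^{1/2}\Psi(d_\delta u,\sigma)\,d_\delta e_1\ge\Psi\Big(\mathrm E\int_0^{1/2}d_\delta u\,d_\delta e_1,\ \int_0^{1/2}\sigma\,d_\delta e_1\Big). \tag{10}
$$
By orthogonality, the first argument equals $2\sin^2(2\pi\delta)e^{-a_1\eta}\mu_k$, which is at most $8\pi^2\delta^2\mu_k$.

**Step 2: The second argument.** Let $h=\eta^{1/(2s)}$ and $m_0=\lfloor1/h\rfloor$, and suppose that $\delta\ge h$. For $1\le m\le m_0$ we have $q_m\ge e^{-2b}\eta$. Also,
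$$
\sum_{m=1}^{m_0}\sin^2(2\pi m\delta)\ge\frac{m_0}2-\frac1{2\sin2\pi\delta}\ge\frac{m_0}2-\frac1{8\delta}\ge\frac{m_0}4.
$$
Hence $\bar\sigma^2:=8\sum_{m\ge1}q_m\sin^2(2\pi m\delta)\ge c\eta/h$. Since $\sigma\ge\sigma^2/\bar\sigma$, (5) gives $\int_I\sigma\ge\bar\sigma/24$. The second argument in (10) is therefore at least $c\delta^2\Gamma$, where $\Gamma:=\delta^{-1}\sqrt{\eta/h}$. With $\chi(a)=\Psi(a,1)$, we obtain
$$
\mu_{k+1}\ge e^{-a_1\eta}\mu_k+c\,\delta^2\Gamma\,\chi(C\mu_k/\Gamma). \tag{11}
$$

**Step 3: Iteration.** Let $n=\lfloor t_0/\eta\rfloor$ and $k\ge n$. By (11), $\mu_j\le e^{a_1}\mu_k$ for $k-n\le j\le k$. Iterating (11) over these indices shows that $y=\mu_k/\Gamma$ satisfies
$$
y\ge c\,(\delta^2/\eta)\,\chi(Cy).
$$
For $a\ge0$ we have $\chi(a)\ge\mathrm P(\gamma\ge a+1)\ge ce^{-a^2}$. Thus $ye^{Cy^2}\ge c\delta^2/\eta$.

If $s\le1$, take $\delta=\sqrt\eta\ge h$. Then $y\ge c$ and $\Gamma=\eta^{-1/(4s)}$.

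If $s>1$, take $\delta=h$. Then $\delta^2/\eta=\eta^{-(1-1/s)}$, so $y\ge c\sqrt{\log(1/\eta)}$ for small $\eta$. In this case $\Gamma=\eta^{-(3-2s)/(4s)}$. ∎

## D Proof of Lemma 1 and Theorem 4

### D.1 Proof of Lemma 1

In case (a), take $\mathcal B=C^1[0,1/2]$ and $\phi(x)=-x$ on $[0,1/2]$. Conditions (ii) and (iii) are immediate. The embedding $H^s\subset L_2$ is Hilbert–Schmidt, so $A^{-1}$ has finite trace. Let $(a_m,\varphi_m)$ be the eigenpairs of $A$.

Choose $\theta,\tau\in(0,1)$ with $\theta s>3/2+\tau$. By interpolation [13], $D(A^{\theta/2})=H^{\theta s}(0,1/2)$, which embeds in $C^{1,\tau}$. Hence, for derivatives of order $i=0,1$,
$$
\sum_ma_m^{-\theta}|\varphi_m^{(i)}(x)|^2\le C,\qquad\sum_ma_m^{-\theta}|\varphi_m^{(i)}(x)-\varphi_m^{(i)}(y)|^2\le C|x-y|^{2\tau}.
$$
The coordinates $z_m$ of $Z$ are independent Ornstein–Uhlenbeck processes. They satisfy
$$
\mathrm Ez_m(t)^2\le Ca_m^{-1},\qquad\mathrm E|z_m(t)-z_m(r)|^2\le C\min(|t-r|,a_m^{-1})\le C|t-r|^{1-\theta}a_m^{-\theta}.
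$$
By Kolmogorov's criterion, the Gaussian fields $\sum_mz_m(t)\varphi_m^{(i)}(x)$ have jointly continuous versions. They are $Z$ and its spatial derivative. The same estimates without the time variable give $\nu_\beta(\mathcal B)=1$.

In case (b), let $\mathcal B$ be the space of even functions in $C^2(\mathbb S)$. The same argument, with $i\le2$ and $\theta s>5/2+\tau$, proves (i). Every $f\in\mathcal B$ has $f'(0)=f'(1/2)=0$, so $|f'|\le\|f''\|_\infty\,\omega/4$. Thus (ii) holds with $\phi=e_1$. Condition (iii) follows from (1). ∎

### D.2 Proof of Theorem 4

Let $\Pi$ be the metric projection onto $\mathcal C$, and put $\mathsf d(f)=\|f-\Pi f\|$. For $\kappa>0$, let $Y^\kappa$ be the solution of (3), without rearrangement, started from $X_0$ and with loss $\mathcal L+\kappa\mathsf d^2/2$. The gradient of $\mathsf d^2/2$ is $f-\Pi f$, which is monotone and Lipschitz.

We show that $X^\eta$ and $Y^\kappa$ have the same limit. The use of an interior point follows the theory of Skorokhod problems [4, 16]. The time regularization in Step 3 is a classical device for variational inequalities [3]. In Steps 1–3 we fix $T$ and a path $Z\in C([0,T];\mathcal B)$. Constants may depend on this path, but not on $\eta$ or $\kappa$.

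**Step 1: A common energy inequality.** Let $X$ be either $X^\eta$ or $Y^\kappa$, with $\kappa=0$ in the first case, and put $v=X-Z$. Between rearrangement times,
$$
\dot v+Av+\nabla\mathcal L(X)+\kappa(X-\Pi X)=0.
$$
The last two terms are continuous in $\mathcal H$. So $v\in L_2(0,T;\mathcal H_K)$, and the usual energy identity holds on each interval [13].

Call $\psi\in H^1(0,T;\mathcal H_K)$ *admissible* if $\psi_t+Z_t\in\mathcal C$ for all $t$. For such a path, put $u=v-\psi=X-(\psi+Z)$. By (1), a rearrangement does not increase $\|u\|$. Moreover,
$$
\langle X-\Pi X,u\rangle\ge\mathsf d(X)^2,\qquad\langle\nabla\mathcal L(X),u\rangle\ge\langle\nabla\mathcal L(\psi+Z),u\rangle-L\|u\|^2.
$$
Both approximations therefore satisfy
$$
\frac12\|u_t\|^2+\int_0^t\big(\|u\|_K^2+\kappa\,\mathsf d(X)^2\big)\le\frac12\|X_0-\psi_0\|^2+L\int_0^t\|u\|^2+\Lambda^\psi_t(u), \tag{12}
$$
where $\Lambda_t^\psi$ is the linear functional
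$$
\Lambda_t^\psi(u)=-\int_0^t\Big(\langle\dot\psi+\nabla\mathcal L(\psi+Z),u\rangle+\langle\psi,u\rangle_K\Big).
$$

**Step 2: Uniform bounds.** The constant path $\psi=(\sup_t\|Z_t\|_{\mathcal B})\phi$ is admissible. Applying Young's and Gronwall's inequalities to (12) gives
$$
\sup_{t\le T}\|v_t\|^2+\int_0^T\|v\|_K^2+\kappa\int_0^T\mathsf d(X)^2\le C. \tag{13}
$$
In particular, $\int_0^T\mathsf d(Y^\kappa)^2\to0$ as $\kappa\to\infty$.

The same holds for the scheme. Let $t=k\eta+\tau$ with $0\le\tau<\eta$. By (13), $\nabla\mathcal L(X)$ is bounded, so $\|v_t-e^{-\tau A}v_{k\eta}\|\le C\eta$. Using $(1-y)^2\le1-y^2$ on $[0,1]$ and then the energy identity, we get
$$
\|(1-e^{-\tau A})v_{k\eta}\|^2\le\|v_{k\eta}\|^2-\|e^{-\tau A}v_{k\eta}\|^2\le2\int_{k\eta}^t\|v\|_K^2+C\eta.
$$
Hence $\int_0^T\|v_t-v_{\eta\lfloor t/\eta\rfloor}\|^2\mathrm dt\le C\eta$. Since $X^\eta_{k\eta}\in\mathcal C$ and $Z$ is uniformly continuous, $\int_0^T\mathsf d(X^\eta)^2\to0$ as $\eta\to0$.

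**Step 3: Convergence.** Take two sequences $v^j$ and $\tilde v^j$ of approximations, each with $\eta\to0$ or $\kappa\to\infty$. We claim that $\sup_t\|v^j_t-\tilde v^j_t\|\to0$.

By (13) and a subsequence argument, we may assume that both converge weakly in $L_2(0,T;\mathcal H_K)$. Let $\bar v$ be the average of the two limits. It is essentially bounded in $\mathcal H$. The convex functional $v\mapsto\int_0^T\mathsf d(v+Z)^2$ is weakly lower semicontinuous, so Step 2 gives $\bar v_t+Z_t\in\mathcal C$ for almost every $t$.

For $f\in\mathcal C\cap\mathcal H_K$ and $\epsilon>0$, define
$$
w_t=e^{-t/\epsilon}f+\frac1\epsilon\int_0^te^{-(t-r)/\epsilon}\bar v_r\,\mathrm dr,\qquad Z^\epsilon_t=\frac1\epsilon\int_0^te^{-(t-r)/\epsilon}Z_r\,\mathrm dr.
$$
Then $w_t+Z^\epsilon_t\in\mathcal C$. Put $\theta_\epsilon=\sup_t\|Z_t-Z_t^\epsilon\|_{\mathcal B}$. This tends to zero with $\epsilon$, because $Z$ is continuous and $Z_0=0$. By Assumption 1(ii), the path $\psi=w+\theta_\epsilon\phi$ is admissible. It converges to $\bar v$ in $L_2(0,T;\mathcal H_K)$ as $\epsilon\to0$.

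Since $\bar v-w=\epsilon\dot w$, and $w$ is bounded in $\mathcal H$ uniformly in $\epsilon$,
$$
-\int_0^t\langle\dot\psi,\bar v-\psi\rangle=-\epsilon\int_0^t\|\dot w\|^2+\theta_\epsilon\langle w_t-f,\phi\rangle\le C\theta_\epsilon.
$$
The other terms of $\Lambda^\psi_t(\bar v-\psi)$ tend to zero uniformly in $t$, by the Cauchy–Schwarz inequality. Hence
$$
\limsup_{\epsilon\to0}\,\sup_{t\le T}\Lambda_t^\psi(\bar v-\psi)\le0.
$$

For fixed $\epsilon$, weak convergence gives
$$
\Lambda_t^\psi(v^j-\psi)+\Lambda_t^\psi(\tilde v^j-\psi)\to2\Lambda_t^\psi(\bar v-\psi).
$$
The convergence is uniform in $t$, since these functions of $t$ are equicontinuous by (13) and the Cauchy–Schwarz inequality. Adding (12) for the two sequences and applying Gronwall's inequality, we obtain
$$
\limsup_{\epsilon\to0}\,\limsup_{j\to\infty}\,\sup_{t\le T}\big(\|v_t^j-\psi_t\|^2+\|\tilde v_t^j-\psi_t\|^2\big)\le2e^{2LT}\|X_0-f\|^2.
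$$
By Assumption 1(iii), the right hand side can be made arbitrarily small. This proves the claim.

Thus both families are uniformly Cauchy and have the same limit $X^0$. The limit is continuous because each $Y^\kappa$ is, and it takes values in $\mathcal C$ by Step 2.

**Step 4: Markov property and reversibility.** Let $P^\kappa_t$ be the semigroup of $Y^\kappa$, and let $F$ be bounded and Lipschitz on $\mathcal H$. By monotonicity, the flow of $Y^\kappa$ is $e^{Lt}$-Lipschitz in its initial condition. So the functions $P_t^\kappa F$ are Lipschitz uniformly in $\kappa$. By Step 3 they converge pointwise on $\mathcal C$ to $P_tF$. We may therefore pass to the limit in
$$
\mathrm E[F(Y^\kappa_{r+t})\mid\mathcal F_r]=P^\kappa_tF(Y_r^\kappa),
$$
where $(\mathcal F_r)$ is the filtration of the noise. This shows that $X^0$ is Markov, and completes (i).

If a loss $U$ is bounded below and has a Lipschitz gradient, then (3) with loss $U$ is reversible for $e^{-\beta U}\nu_\beta$. Indeed, when $U$ depends on finitely many eigenmodes of $A$, the process is the product of a finite dimensional Langevin diffusion and an Ornstein–Uhlenbeck process. The general case follows by composing $U$ with spectral projections, and using Gronwall's inequality and bounded convergence.

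Consequently, for bounded Lipschitz $F_1,F_2$, the integral
$$
\int F_1\,P_t^\kappa F_2\;e^{-\beta\mathcal L-\beta\kappa\mathsf d^2/2}\,\mathrm d\nu_\beta
$$
is symmetric in $F_1$ and $F_2$. As $\kappa\to\infty$, it tends to $\int_{\mathcal C}F_1\,P_tF_2\,e^{-\beta\mathcal L}\mathrm d\nu_\beta$ by dominated convergence. Since $\nu_\beta(\mathcal C)>0$, this proves (ii).

**Step 5: Smoothing.** We use coupling by change of measure, as in [2]. Fix $t>0$ and $f\ne g$ in $\mathcal C$, and put $a=(L+1/t)\|f-g\|$. Let $Y$ solve the penalized equation from $f$. Let $Y'$ solve it from $g$, with the same noise and with the extra drift $a(Y-Y')/\|Y-Y'\|$ until the two meet.

Before the meeting time,
$$
\frac{\mathrm d}{\mathrm dr}\|Y_r-Y'_r\|\le L\|Y_r-Y_r'\|-a.
$$
The distance therefore decreases at speed at least $\|f-g\|/t$, and $Y_t=Y'_t$. By Girsanov's theorem, the extra drift costs relative entropy at most $\beta a^2t/4$. Pinsker's inequality gives
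$$
|P_t^\kappa F(f)-P_t^\kappa F(g)|\le\|F\|_\infty\,a\sqrt{\beta t/2}.
$$
Let $\kappa\to\infty$ for bounded continuous $F$. Such functions determine the total variation distance, so the bound extends to all bounded measurable $F$. Since $\|f-g\|=\mathcal W_2(f\sharp\rho_0,g\sharp\rho_0)$, this proves (iii). ∎
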